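# Mirror Reflection Has Worst-Case Order One Half on Convex Domains: A Ratchet Effect in Reflected Replica Exchange Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected replica exchange stochastic gradient Langevin dynamics (r2SGLD) (Zheng et al., 2024) keeps its samples in a domain by mirroring them across the nearest tangent plane. Its known discretization bound on convex domains has order $\eta^{1/4}$ in the step size, while mirror reflection has weak order one on sufficiently smooth domains. We show that, with exact gradients and swap rates, the optimal exponent on convex bodies is $1/2$ in every dimension $d\ge2$. The 1-Wasserstein error is $O(\eta^{1/2}\log(1/\eta))$ on every convex body. Conversely, fix any smooth potential, temperatures and swap intensity. On a Baire-typical $C^1$ convex body, the stationary bias is not $O(\eta^\beta)$ for any $\beta>1/2$. For each $\alpha<1/2$ there are also $C^{1,\alpha}$ convex bodies on which the exponent is at most $1/2+\alpha$. The cause is a *ratchet*: asymmetric boundary ridges push the discrete chain along the wall.

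## 1. Introduction

Langevin samplers on a bounded domain must decide what to do with a step that leaves it. The most common choice is projection. On general convex domains, the standard pathwise analysis gives the exponent $1/4$ in the step size (Słomiński, 2001; Bubeck et al., 2018; Lamperski, 2021), and this exponent persists in recent work (Tu et al., 2026). Even on smooth domains, projection has weak order only $1/2$ (Costantini et al., 1998).

Mirror reflection does better on smooth domains. It is exact for Brownian motion in a half-space, and Bossy et al. (2004) proved weak order one for $C^5$ boundaries. Leimkuhler et al. (2023) obtained order one for $C^4$ boundaries and bounded increments, including for ergodic averages.

Zheng et al. (2024) combine mirror reflection with replica exchange (Chen et al., 2019; Deng et al., 2020). Their Theorem 3.11 states a 1-Wasserstein ($\mathcal W_1$) error of order $\eta^{1/4}$, plus noise terms, on convex domains with no upper bound on curvature. One might hope to improve this to order one, since a convex body has bounded total curvature.

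We show that this hope fails. The mirror step is not reversible near a curved wall, so an asymmetric ridge as wide as one step can drive a tangential current. This is a ratchet in the sense of Reimann (2002). Unlike the boundary drift of anisotropic diffusions (Goldfarb & Burov, 2026), it is created entirely by discretization. The effect is cubic in the angle of the ridge. With step length $\epsilon\asymp\sqrt\eta$, convexity permits $N$ ridges of angle about $1/N$, which produce a bias of size $\epsilon N^{-2}$. Our contributions are as follows.

(1) For every smooth potential and every $a\in(0,1/2)$, each smooth, positively curved body has smooth convex perturbations, depending on $\eta$, with bias at least $c\eta^{1/2+a}$ (Theorem 3.4).

(2) For every smooth potential and $0\le\alpha<1/2$, there are fixed $C^{1,\alpha}$ convex bodies on which no exponent above $1/2+\alpha$ holds (Theorem 3.5). To our knowledge, no earlier example shows such a loss of order on a $C^1$ convex domain.

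(3) The exponent $1/2$ is attained, up to a logarithm, on every convex body and for every $C^2$ potential (Theorem 3.2). It is therefore optimal.

**Remark 1.1.** Throughout, gradients and swap rates are exact and increments are Gaussian. Swaps are attempted with probability $r\eta$, as in Appendix C of Zheng et al. That appendix studies an interpolation that reflects continuously between grid times, whereas we study the mirror step of their Algorithm 1. The case $r=0$ gives two independent symmetrized Euler schemes. For $0<\alpha<1/2$ we do not prove that the exponent $1/2+\alpha$ is attained.

## 2. Methodology

This section defines the diffusion, the algorithm and the two errors that we study.

### 2.1 Reflected Replica Exchange Langevin Diffusion

Let $\Omega\subset\mathbb R^d$ be a convex body with outward normal $\nu$. Two replicas follow the reflected equations (Tanaka, 1979)
$$dX^{(i)}_t=-\nabla U(X^{(i)}_t)\,dt+\sqrt{2\tau_i}\,dW^{(i)}_t-\nu\,L^{(i)}(dt),\qquad i=1,2,$$
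with joint semigroup $\mathbf P_t$. Swaps are generated by
$$JF(x_1,x_2)=r\Big(1\wedge e^{(1/\tau_1-1/\tau_2)(U(x_1)-U(x_2))}\Big)\big(F(x_2,x_1)-F(x_1,x_2)\big).$$
The semigroup $\mathbf H_t$ with swaps satisfies
$$\mathbf H_t=\mathbf P_t+\int_0^t\mathbf H_{t-s}J\mathbf P_s\,ds=\mathbf P_t+\int_0^t\mathbf P_sJ\mathbf H_{t-s}\,ds.\tag{1}$$
Its invariant law is $\boldsymbol\pi\propto e^{-U(x_1)/\tau_1-U(x_2)/\tau_2}$ on $\Omega^2$. Detailed balance gives $\boldsymbol\pi(JF)=0$.

### 2.2 The Algorithm

Let $\Pi$ be the projection onto $\Omega$ and $M=2\Pi-\mathrm{id}$ the mirror map. Set $\mathcal R=\Pi\circ M$, so that a mirror image is projected only if it still lies outside $\Omega$. All three maps are 1-Lipschitz. With $\Phi(x)=x-\eta\nabla U(x)$, each replica moves independently by
$$x_i\mapsto\mathcal R\big(\Phi(x_i)+\sqrt{2\tau_i\eta}\,Z_i\big),\qquad Z_i\sim\mathcal N(0,I).$$
Call this kernel $\mathbf Q$. For $r\eta<1$, one iteration of r2SGLD is $\mathbf K=\mathbf Q(I+\eta J)$. By Doeblin's condition it has a unique invariant law $\boldsymbol\mu$. We study
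$$\mathrm{Bias}(\Omega,\eta)=\mathcal W_1(\boldsymbol\mu,\boldsymbol\pi),\qquad \mathrm{Err}_T(\Omega,\eta)=\sup_{x\in\Omega^2}\mathcal W_1\big(\delta_x\mathbf K^{\lfloor T/\eta\rfloor},\delta_x\mathbf H_T\big).$$

### 2.3 A Single Replica

At temperature $\tau$, put $\epsilon=\sqrt{2\tau\eta}$ and $b=-\nabla U/(2\tau)$. Let $P_t$ be the semigroup of $dX=b(X)dt+dW-\nu L(dt)$, with invariant law $\pi$, and write $P=P_{\epsilon^2}$. The discrete kernel
$$Qv(x)=\mathbb E\,v\big(\mathcal R(\Phi(x)+\epsilon Z)\big),\qquad x\in\mathbb R^d,$$
has invariant law $\mu$. Let $\varphi_\epsilon$ be the density of $\epsilon Z$ and $\varphi=\varphi_1$. The stationary density before reflection is
$$p(y)=\int\varphi_\epsilon(y-\Phi(x))\,\mu(dx),$$
and $\mu$ is the image of $p\,dy$ under $\mathcal R$.

## 3. Theoretical Analysis

We first prove the upper bound, then identify the ratchet on a nearly flat wall, and finally place it on a convex body.

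**Assumption 1.** The dimension is $d\ge2$, and every convex body contains the origin in its interior. The parameters $\tau_1,\tau_2,T>0$ and $r\ge0$ are fixed.

**Assumption 2.** The potential satisfies $U\in C^2(\mathbb R^d)$ in Section 3.1 and $U\in C^\infty(\mathbb R^d)$ in Section 3.3.

The step size is always taken sufficiently small.

### 3.1 Upper Bound on Convex Bodies

Let $\vartheta(x,\rho)$ be the diameter of the set of outward unit normals at points of $\partial\Omega\cap B(x,\rho)$, and zero if there are none. Define
$$\Theta(x)=\epsilon^2+\epsilon e^{-\operatorname{dist}(x,\partial\Omega)/\epsilon}+\sum_{m\ge1}e^{-m}\vartheta(x,m\epsilon).$$

**Lemma 3.1.** (a) *If $x\in\Omega$ and $v$ is Lipschitz on $\Omega$ with $|\nabla v(z)|\le(1+|z-x|/\epsilon)^{d-1}$, then $|Qv(x)-Pv(x)|\le C\epsilon\Theta(x)$.*

(b) *We have $\Theta\le C$, and $\int_{\Omega\cap B(z,s)}\Theta\le C\epsilon^2s^{d-2}$ for all $z$ and all $s\ge\epsilon$.*

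**Theorem 3.2 (Upper bound).** *On every convex body,*
$$\mathrm{Bias}(\Omega,\eta)\le C\,\mathrm{Err}_T(\Omega,\eta)\le C'\eta^{1/2}\log(1/\eta).$$
*The constants depend on $\Omega$ only through the radii of two balls about the origin between which it lies.*

The proofs are in Appendix A. They use local comparison with a half-space, an idea that also underlies the schemes of Gobet (2001).

### 3.2 The Ratchet Coefficient

Take $U=0$, unit step length and planar coordinates $z=(x,y)$. Consider the region below the wall $y=th(x)$, where $h=H''$ and $H\in C_c^\infty(\mathbb R)$. The effect of reflecting a density $p$, tested against $v$, is
$$\mathcal F_t(p,v)=\int\!\!\int_0^\infty p(z+n\nu)\big[v(z-n\nu)-v(z+n\nu)\big]\det(I+n\,\mathrm{II})\,dn\,dS(z).\tag{2}$$
Here $\mathrm{II}$ is the second fundamental form, and $z$ runs over the part of the wall above a fixed interval containing $\operatorname{supp}h$. We use smooth $p$ with Gaussian decay as $y\to+\infty$ and smooth $v$ of polynomial growth, with the same conditions on derivatives. Let $\mathcal F^{(m)}$ be the $m$-th Taylor coefficient of $\mathcal F_t$ at $t=0$.

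At $t=0$ the mirror map is $M_0(x,y)=(x,-|y|)$. The stationary density is $w(y)=\int_y^\infty\phi$, where $\phi$ is the standard normal density on $\mathbb R$, and the coordinate $x$ is a martingale. With $M_1=(2yh',2h)$, the first-order corrections $\chi$ to $x$ and $\psi$ to $w$ solve
$$\begin{aligned}\chi&=\varphi*(\chi\circ M_0+2y_+h'),\\ \psi(z')&=\int\varphi(z'-M_0z)\psi(z)\,dz-\int_{y>0}\nabla\varphi(z'-M_0z)\cdot M_1(z)\,w(y)\,dz.\end{aligned}\tag{3}$$

**Lemma 3.3.** *Equations (3) have smooth solutions, linear in $h$, with $\chi$ Lipschitz on $\{y\le0\}$ and $\psi$ bounded, such that the following hold.*

(a) *$\mathcal F_t(w,x)=0$ for all $t$, and $\mathcal F^{(1)}(w,\chi)=\mathcal F^{(1)}(\psi,x)=0$.*

(b) *For some $H$, the ratchet coefficient*
$$V(h)=\mathcal F^{(2)}(\psi,x)+\mathcal F^{(2)}(w,\chi)+\mathcal F^{(1)}(\psi,\chi)$$
*is strictly positive.*

Informally, the current along the wall is $V(h)t^3$ to leading order. The proof is in Appendix B. From now on, fix $h$ with $V(h)>0$.

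### 3.3 Lower Bounds

Call a convex body *rounded* if its boundary is $C^\infty$ with positive definite second fundamental form. Fix a rounded body $D$ and $a\in(0,1/2)$.

On a patch of $\partial D$, choose semi-geodesic coordinates $(s,s')$, so that $\partial_s$ is a unit vector orthogonal to the level sets of $s$. Let $0\le\zeta\le1$ be a nonzero smooth cutoff supported in the patch. Choose $K\in C_c^\infty(\mathbb R)$ with $K\ge|h''|$. For a small constant $c_0>0$, set
$$\epsilon=\sqrt{2\tau_1\eta},\qquad N=\lceil\epsilon^{-a}\rceil,\qquad\theta=c_0/N.$$
Define $1/N$-periodic functions $g_t$, with $g_0$ of mean zero, by
$$g_0''(s)=3c_0\int K-\frac{3\theta}{\epsilon}\sum_{j\in\mathbb Z}K\Big(\frac{s-j/N}{\epsilon}\Big),\qquad g_t(s)=g_0(s)+t\epsilon\sum_{j\in\mathbb Z}h\Big(\frac{s-j/N}{\epsilon}\Big).\tag{4}$$
For $0\le t\le3\theta$, let $\Omega_t$ be bounded by the normal graph of $\zeta g_t(s)$ over $\partial D$. The term $g_0$ concentrates some curvature into narrow ridges. This leaves room to add the asymmetric profile $h$ without losing convexity.

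**Theorem 3.4 (Smooth ratchets).** *For all small $\eta$ the bodies $\Omega_t$ are rounded. As $\eta\to0$, their radial functions converge to that of $D$ in $C^{1,\alpha}$ for every $\alpha<a$. There is $c>0$, independent of $\eta$, such that*
$$\max_{t\in\{0,\theta,2\theta,3\theta\}}\mathrm{Bias}(\Omega_t,\eta)\ge c\,\eta^{1/2+a}.$$

These bodies satisfy the assumptions of Zheng et al. Hence no bound with exponent above $1/2$ can depend on the domain only through its inner and outer radii, even for $C^\infty$ boundaries.

To obtain one body for infinitely many step sizes, identify bodies with their radial functions. Let $\mathcal K^\alpha$ be the set of positive functions in the $C^{1,\alpha}(S^{d-1})$-closure of the rounded bodies, where $C^{1,0}=C^1$. This is a Baire space of $C^{1,\alpha}$ convex bodies.

**Theorem 3.5 (Typical bodies).** *Let $0\le\alpha<1/2$. For every $\Omega$ in a dense $G_\delta$ subset of $\mathcal K^\alpha$ and every $\beta>1/2+\alpha$,*
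$$\limsup_{\eta\to0}\eta^{-\beta}\,\mathrm{Bias}(\Omega,\eta)=\limsup_{\eta\to0}\eta^{-\beta}\,\mathrm{Err}_T(\Omega,\eta)=\infty.$$
*For $\alpha=0$, the supremum of the valid exponents on these bodies is exactly $1/2$ for both errors.*

The proofs are in Appendix C. They draw on three familiar techniques: Poisson equations for stationary bias (Mattingly et al., 2010), blow-up with a Liouville theorem (Simon, 1997), and Baire category for convex bodies (Gruber, 1993). We isolate the cubic effect by taking a third difference over the four bodies.

## 4. Conclusion and Discussion

With exact gradients and swap rates, the exponent $1/4$ for r2SGLD on convex bodies improves to $1/2$ and no further. The first-order accuracy of mirror reflection needs boundary regularity that neither convexity nor $C^{1,\alpha}$ smoothness with $\alpha<1/2$ provides. Swapping at a fixed intensity does not remove the obstruction.

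Our results are asymptotic and do not estimate the effect at practical step sizes. It remains open whether $1/2+\alpha$ is the exact exponent for $0<\alpha<1/2$. If so, $C^{1,1/2}$ would be the natural threshold for first-order accuracy.

## A. Discretization Analysis

All bodies in a given estimate lie between two fixed balls, so we may assume that $U$ has compact support. We use three standard bounds, valid for $0<t\le1$:
$$P_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad P_t(x,y)\ge c_t>0,\qquad t|\nabla P_tf|^2\le CP_t(f^2).\tag{5}$$
The first two follow from volume doubling and the Poincaré inequality on balls (Gyrya & Saloff-Coste, 2011). These hold uniformly because $\Omega$ is convex and the density of $\pi$ is bounded above and below. The third is (3.5) of Wang & Yan (2010); a Lipschitz drift adds a factor $e^{Ct}$ to their coupling argument.

Applying the third bound to $P_{t/2}(\cdot,y)$, and Doeblin's theorem for $t\ge1$, gives
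$$|\nabla_xP_t(x,y)|\le Ct^{-(d+1)/2}e^{-c|x-y|^2/t},\qquad t>0.\tag{6}$$

**Proof of Lemma 3.1(a).** Extend $v$ by $v\circ\Pi$, which preserves the gradient bound. Put the origin at a boundary point nearest to $x$, with supporting half-space $E=\{z_d\le0\}$ and $x=-|x|e_d$. Let $X$ be the diffusion started at $x$. Let $Y_t=x+tb(x)+W_t$, and let $X^E$ be the Skorokhod reflection of $Y$ in $E$. Set
$$\rho=\epsilon+\sup_{t\le\epsilon^2}|W_t|,\qquad\vartheta=\vartheta(x,30\rho).$$
Since $\rho/\epsilon$ has Gaussian tails,
$$\mathbb E[(\rho/\epsilon)^d\vartheta]+\mathbb P(\vartheta>1/10)^{1/2}\le C\Theta(x).\tag{7}$$
Write $M_E$ for the mirror map of $E$. We claim that on $\{\vartheta\le1/10\}$,
$$|\mathcal R(Y_{\epsilon^2})-M_E(Y_{\epsilon^2})|+|X_{\epsilon^2}-X^E_{\epsilon^2}|\le C\rho(\vartheta+\epsilon^2).\tag{8}$$

If $|x|>\rho$, nothing is reflected and (8) follows because $b$ is Lipschitz. Otherwise, work in $B=B(0,29\rho)$. There $\Omega$ is the intersection of its supporting half-spaces at points of $B$. So it is the subgraph of a concave function $g$ with $g(0)=0$ and slope at most $2\vartheta$.

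If $|y|\le2\rho$ and $y\notin\Omega$, then $My$ lies below this graph. It is the reflection of $y$ in a hyperplane whose normal is within $\vartheta$ of $e_d$ and whose distance from $0$ is at most $C\rho\vartheta$. This bounds the first term in (8).

For the second term, write $X=\tilde Y-A$ with $\tilde Y_t=x+\int_0^tb(X_u)du+W_t$, and use primes for the first $d-1$ coordinates. Until $X$ leaves $B$, Skorokhod's lemma gives
$$A^d_t=\sup_{u\le t}\big(\tilde Y^d_u-g(X'_u)\big)_+\le7\rho,\qquad|A'_t|\le2\vartheta A^d_t.$$
Hence $|X_t|\le11\rho$, and $X$ stays in $B$. The regulator of $X^E$ is $\sup_{u\le t}(Y_u^d)_+$. Since $|g|\le C\rho\vartheta$ and $|\tilde Y-Y|\le C\epsilon^2\rho$, (8) follows.

By Itô's formula and convexity, $|X_{\epsilon^2}-x|/\epsilon$ has bounded moments of all orders. So the event $\{\vartheta>1/10\}$ is controlled by Cauchy–Schwarz and (7). Together with (8), this gives
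$$|Qv(x)-Pv(x)|\le C\epsilon\Theta(x)+\big|\mathbb Ev(M_EY_{\epsilon^2})-\mathbb Ev(X^E_{\epsilon^2})\big|.$$
If the drift is switched off when $Y$ first hits $\partial E$, the last two variables have the same law by the reflection principle. Switching it off moves each by at most $C\epsilon^2$, and only on $\{\rho\ge|x|\}$. The last term is therefore at most $C\epsilon^2e^{-|x|/\epsilon}\le C\epsilon\Theta(x)$. ∎

**Proof of Lemma 3.1(b).** Let $\omega(s)=\min(1,s)+\sup_x\vartheta(x,Cs)$, which is bounded. We show that
$$\int_{\Omega\cap B(z,s)}\vartheta(x,\rho)\,dx\le C\rho^2s^{d-2}\omega(s),\qquad\rho\le s.\tag{9}$$
By covering, it suffices to treat small $s$. The boundary is then the graph of a $C$-Lipschitz convex function $g$ on a subset of $\mathbb R^{d-1}$.

Subtract a supporting affine function at $x'$. The result is nonnegative, and its maximum on a cross-polytope occurs at a vertex. So the subgradients on $B(x',\rho)$ have diameter at most
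$$\frac C\rho\sum_{i<d}\big[g(x'+C\rho e_i)+g(x'-C\rho e_i)-2g(x')\big].$$
The integral of the $i$-th second difference along a segment of length $2s$ in direction $e_i$ is at most $C\rho^2\omega(s)$. The other $d-2$ tangential directions contribute $Cs^{d-2}$, and the layer where $\vartheta(\cdot,\rho)\ne0$ has thickness $C\rho$. This proves (9).

Apply (9) with radii $m\epsilon$ and $ms$, and sum over $m$. The other two terms of $\Theta$ satisfy the required bound directly. ∎

**Proof of Theorem 3.2.** Let $\bar\Theta(x_1,x_2)=\Theta_1(x_1)+\Theta_2(x_2)$, where $\Theta_i$ corresponds to $\tau_i$. The operator $J$ is bounded for the Lipschitz seminorm and $\mathcal R$ is 1-Lipschitz. Thus $\operatorname{Lip}(\mathbf KF)\le(1+C\eta)\operatorname{Lip}F$.

By (1), both $\mathbf H_\eta F$ and $\mathbf P_\eta(I+\eta J)F$ equal $\mathbf P_\eta F+\eta JF+O(\eta^{3/2}\operatorname{Lip}F)$. Applying Lemma 3.1(a) to each replica in turn gives
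$$|(\mathbf K-\mathbf H_\eta)F|\le C\eta^{1/2}\,\bar\Theta\operatorname{Lip}F.$$

By (5) and Lemma 3.1(b), $\mathbf P_t\bar\Theta\le C\eta/(\eta+t)$ for $t\le T$. Then (1) gives
$$\mathbf H_{j\eta}\bar\Theta\le\frac C{1+j}+C\eta\log(1/\eta),\qquad j\eta\le T.$$
Insert these bounds in
$$\mathbf K^n-\mathbf H_{n\eta}=\sum_{j<n}\mathbf H_{j\eta}(\mathbf K-\mathbf H_\eta)\mathbf K^{n-1-j},\qquad n=\lfloor T/\eta\rfloor.$$
The remaining time $T-n\eta$ costs $O(\eta^{1/2})$. This proves the bound on $\mathrm{Err}_T$.

Finally, (1) and (5) give $\operatorname{Lip}(\mathbf H_TF)\le C\operatorname{osc}F$. Since $\mathbf H_T\ge e^{-rT}\mathbf P_T$, the operator $\mathbf H_T$ contracts oscillation by a fixed factor. Hence
$$\mathcal W_1(\boldsymbol\mu,\boldsymbol\pi)\le\sum_{m\ge0}\mathcal W_1(\boldsymbol\mu\mathbf H_{mT},\boldsymbol\mu\mathbf H_{(m+1)T})\le C\,\mathcal W_1(\boldsymbol\mu\mathbf K^n,\boldsymbol\mu\mathbf H_T)\le C\,\mathrm{Err}_T.\qquad∎$$

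## B. Analysis of the Ratchet Coefficient

**Proof of Lemma 3.3.**

**The correctors.** Put $q=e^{-\xi^2/2}$ and
$$\gamma_0=\phi*y_+,\qquad\gamma_1(y)=\int_0^\infty n\,w(n)\phi(y+n)\,dn,\qquad\gamma_2(y)=-\int_0^\infty w(n)\phi'(y+n)\,dn.$$
Define $\mathsf Lg=\phi*[g(-|\cdot|)]$ and $\mathsf Sg(y)=\int\phi(y+|n|)g(n)\,dn$. Taking Fourier transforms in $x$, we solve (3) by $\hat\chi=\chi_\xi(y)\widehat{h'}$ and $\hat\psi=\psi_\xi(y)\hat h$, where
$$\chi_\xi=2\sum_{i\ge0}q^{i+1}\mathsf L^i\gamma_0,\qquad\psi_\xi=2\sum_{i\ge0}q^{i+1}\mathsf S^i(\xi^2\gamma_1+\gamma_2).\tag{10}$$

Since $\gamma_0$ is bounded on $y\le0$, the functions $\mathsf L^i\gamma_0$ and their derivatives are bounded uniformly in $i\ge1$. Since $\mathsf S$ is an $L^1$ contraction, $\mathsf S^i\gamma_1$, $\mathsf S^i\gamma_2$ and their derivatives are $O(e^{-y_+^2/4})$ uniformly in $i$. The sums have at most a $\xi^{-2}$ singularity, which $\hat h=-\xi^2\hat H$ cancels. The Fourier integrals therefore converge absolutely and give the stated regularity and the growth required in (2).

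**The Taylor coefficients.** The signed distance to the wall is $y-th-\frac12t^2yh'^2+O(t^3)$. Outside the region, the mirror map is $\mathrm{id}-\nabla(\mathrm{dist}^2)$. It thus equals
$$(x,-y)+tM_1+t^2M_2+O(t^3),\qquad M_2=\nabla(y^2h'^2-h^2).$$
Suppose first that $p$ vanishes for large $y$. For small $t$, (2) is then the integral of $p\,(v\circ M-v)$ over $y>th(x)$. Expanding the integrand and the lower limit gives
$$\begin{aligned}\mathcal F^{(1)}(p,v)&=\int_{y>0}p\,M_1\cdot\nabla v,\\ \mathcal F^{(2)}(p,v)&=\int_{y>0}p\Big[M_2\cdot\nabla v+\tfrac12\nabla^2v(M_1,M_1)\Big]-\int h^2\,(p\,\partial_yv)(x,0)\,dx,\end{aligned}\tag{11}$$
where derivatives of $v$ are evaluated at $(x,-y)$. A cutoff argument extends (11) to $p$ with Gaussian decay.

**Part (a).** Parametrize the wall by arclength $s$, and let $Y$ be the height of $z+n\nu$. Then $\partial_sY=-\nu_x(1+n\,\mathrm{II})$, so the integrand of $\mathcal F_t(w,x)$ is $2n\,w(Y)\partial_sY$. Its integral in $s$ vanishes because $Y=n$ at both ends.

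The multipliers in (10) are real and even in $\xi$. By (11), the other two quantities are integrals in $y$ of terms $\int h\,Ah'\,dx$ or $\int h'Ah''\,dx$, with $A$ such a multiplier. Each of these terms is zero.

**Part (b), periodic profiles.** Take $h_\kappa=\cos\kappa x+\sin2\kappa x$. Define $\bar V(\kappa)$ from (10) and (11), with averages $\langle\cdot\rangle$ in place of integrals in $x$. Let $\kappa\to\infty$ and $q=e^{-\kappa^2/2}$. By (10),
$$\psi=2q(\kappa^2\gamma_1+\gamma_2)\cos\kappa x+O(\kappa^Cq^2),\qquad\chi=-2q\kappa\gamma_0\sin\kappa x+O(\kappa^Cq^2).$$
These expansions may be differentiated, and the remainder for $\psi$ retains its Gaussian decay. In particular, $\mathcal F^{(1)}(\psi,\chi)=O(\kappa^Cq^2)$.

The asymmetry of the profile enters through
$$\langle h_\kappa'^2\sin\kappa x\rangle=-4\kappa^2\langle\sin^2\kappa x\,\cos2\kappa x\rangle=\kappa^2.$$
Integrating by parts in $x$,
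$$\mathcal F^{(2)}(\psi,x)=-\int_0^\infty\big\langle(y^2h_\kappa'^2-h_\kappa^2)\,\partial_x\psi\big\rangle\,dy=2q\kappa^5\int_0^\infty y^2\gamma_1(y)\,dy+O(q\kappa^3).$$

In $\mathcal F^{(2)}(w,\chi)$, the terms of order $q\kappa^5$ are $y^2(h_\kappa'^2)'\partial_x\chi$ and $2y^2h_\kappa'^2\partial_x^2\chi$. All others are $O(q\kappa^3)$. After integration by parts, these two sum to $y^2h_\kappa'^2\partial_x^2\chi$. Therefore
$$\bar V(\kappa)=2q\kappa^5\int_0^\infty y^2\big[\gamma_1(y)+w(y)\gamma_0(-y)\big]dy+O(q\kappa^3).$$
The integrand is positive. Fix $\kappa$ large enough that $\bar V(\kappa)>0$.

**Part (b), localization.** Let $H_\kappa$ be periodic with $H_\kappa''=h_\kappa$. Take $H=\zeta_0(x/L)H_\kappa$, where $\zeta_0\ge0$ is a nonzero smooth bump.

The multipliers that send $H$ to $\psi$, $\chi$ and their derivatives are bounded, and are continuous away from $\xi=0$. By Plancherel's theorem, as $L\to\infty$ each of these functions equals $\zeta_0(x/L)$ times its periodic counterpart, up to $o(L^{1/2})$ in $L^2(dx)$. For $h$ and its derivatives, the corresponding error is $O(1/L)$ uniformly.

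Every term of $V(h)$ is a product of three such factors, at least one of which is $h$ or a derivative of $h$. Cauchy–Schwarz in $x$ and dominated convergence in $y$ give
$$V(h)/L\to\bar V(\kappa)\int\zeta_0^3>0.\qquad∎$$

## C. Analysis of the Lower Bounds

### C.1 The Discrete Poisson Equation

Let $k(x,y)=(\epsilon+|x-y|)^{1-d}$, and let the weight $\ell$ be either $1$ or $k(\cdot,y)$ with $y\in\mathbb R^d$. In both cases $\ell(z)\le\ell(x)(1+|z-x|/\epsilon)^{d-1}$. With suprema over $\Omega$, define
$$\|v\|_\ell=\sup\frac{|\nabla v|}\ell,\qquad[v]_\ell=\sup_{|x-x'|\le\epsilon}\frac{|v(x)-v(x')|}{\epsilon\,\ell(x)},$$
$$\mathcal N_\ell(F)=\sup_x\frac1{\ell(x)}\Big(\frac{|F(x)|}\epsilon+\frac1{\epsilon^2}\int_\Omega k(x,z)|F(z)|\,dz\Big).$$
For smooth $F$ on $\mathbb R^d$, let $v_F=\sum_{n\ge0}Q^n(F-\mu F)$. The series converges by Doeblin's condition, and $v_F-Qv_F=F-\mu F$ on all of $\mathbb R^d$. In particular, $v_F$ is smooth.

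**Lemma C.1.** *Let $\Omega$ range over a family for which $\omega(s)\to0$ uniformly as $s\to0$. For small $\epsilon$, the following hold uniformly over the family.*

(a) *$\|v_F\|_\ell\le C\big(\|F\|_\ell+\mathcal N_\ell(F)\big)$.*

(b) *If $F=\epsilon^2f$ with $f$ fixed, then $\|v_F\|_1\le C$ and $[v_F-u]_1\to0$, where $u=\int_0^\infty P_t(f-\pi f)\,dt$.*

(c) *If $F=\epsilon^2\varphi_\epsilon(y-\Phi(\cdot))$, then $\Gamma_y=v_F$ satisfies $|\nabla\Gamma_y|\le Ck(\cdot,y)$ within distance $\epsilon$ of $\Omega$.*

(d) *$p(y)=\int\varphi_\epsilon(y-\Phi(x))\,\pi(dx)+o(1)$, uniformly in $y$.*

**Proof.** A dyadic decomposition and (9) give
$$\frac1\epsilon\int_\Omega k(x,z)\vartheta(z,m\epsilon)\,dz\le Cm^d\sum_{i\ge0}2^{-i}\omega(2^im\epsilon).$$
The first two terms of $\Theta$ contribute $O(\epsilon\log(1/\epsilon))$ to the corresponding integral. By dominated convergence,
$$\delta:=\sup_\Omega\Theta+\sup_{x\in\mathbb R^d}\frac1\epsilon\int_\Omega k(x,z)\Theta(z)\,dz\longrightarrow0.$$
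The elementary 3G inequality $k(x,z)k(z,y)\le Ck(x,y)\big(k(x,z)+k(z,y)\big)$ gives $\mathcal N_\ell(\epsilon\Theta\ell)\le C\delta$.

Let $GF=\sum_{n\ge0}P^n(F-\pi F)$. Summing (6) over $t=n\epsilon^2$ gives $[GF]_\ell\le C\mathcal N_\ell(F)$. Write $v=v_F$. Up to a constant, $v=GF+G(Q-P)v$, so Lemma 3.1(a) yields
$$[v-GF]_\ell\le C\delta\|v\|_\ell.\tag{12}$$
Differentiating the Gaussian kernel gives
$$|\nabla Qv(x)|\le\frac C\epsilon\,\mathbb E\Big[|Z|\,\big|v(\mathcal R(\Phi(x)+\epsilon Z))-v(\Pi x)\big|\Big].$$
Within distance $\epsilon$ of $\Omega$, chaining along a segment bounds this by $C[v]_\ell\,\ell(x)$. Therefore
$$\|v\|_\ell\le\|F\|_\ell+C\mathcal N_\ell(F)+C\delta\|v\|_\ell.$$
The last term is finite and can be absorbed. This proves (a).

For (b), apply (a) and (12). Also use $u=G\int_0^{\epsilon^2}P_tf\,dt$ and $\int_0^{\epsilon^2}P_tf\,dt=\epsilon^2f+O(\epsilon^3)$, which give $[GF-u]_1\le C\epsilon$.

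For (c), apply (a) and the bound on $\nabla Qv$ with $\ell=k(\cdot,y)$.

For (d), integrate the equation for $\Gamma_y$ against $\pi=\pi P$. The difference in (d) is $\epsilon^{-2}\pi((Q-P)\Gamma_y)=O(\delta)$. ∎

### C.2 Proof of Theorem 3.4

**Step 1: Geometry.** By (4) and $K\ge|h''|$,
$$|g_t|+|g_t'|\le C\theta,\qquad-C\theta/\epsilon\le g_t''\le3c_0\int K.$$
Differentiating the parametrization of the normal graph twice gives
$$\mathrm{II}_t=(\nu\cdot\nu_t)\big(\mathrm{II}_D-\zeta g_t''\,ds\otimes ds\big)+O(\theta).$$
For small $c_0$, this lies between $c$ and $C\theta/\epsilon$, so $\Omega_t$ is rounded.

Since $\theta\asymp\epsilon^a$, the functions $\zeta g_t$ are bounded in $C^{1,a}$ and tend to zero in $C^1$. The radial functions are then bounded in $C^{1,a}$ and converge uniformly, hence in $C^{1,\alpha}$ for $\alpha<a$. In particular, Lemma C.1 applies to the family $\Omega_t$.

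By Blaschke's rolling theorem, a ball of radius $c\epsilon/\theta$ rolls freely inside $\Omega_t$. On an exterior layer of width $c'\epsilon/\theta$, the mirror map therefore takes values in $\Omega_t$, is injective, and has Jacobian at least $3^{1-d}$ in absolute value.

Let $\Sigma\subset\partial\Omega_0$ be the union of the ridges $\Sigma_j=\{s=j/N\}$ over a compact neighborhood of $\operatorname{supp}\zeta$. Give it the $(d-2)$-dimensional measure $\varsigma$ inherited from $\partial D$, which is counting measure if $d=2$. Then $\varsigma/N$ converges to surface measure. Put
$$\lambda(z)=\operatorname{dist}(z,\Omega_0)/\epsilon,\qquad\Xi(z)=e^{-\operatorname{dist}(z,\Sigma)/\epsilon}.$$
Integrating near each ridge gives, for every $x$,
$$\frac1\epsilon\int k(x,z)\Xi(z)\,dz\le C\sum_j\frac\epsilon{\epsilon+\operatorname{dist}(x,\Sigma_j)}\le C(1+\epsilon N\log N)\le C.\tag{13}$$

We also have
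$$|\mathcal R_tz-\mathcal R_{t'}z|\le C\theta\epsilon(1+\lambda(z))\,\mathbf 1\{\operatorname{dist}(z,\Sigma)\le C\epsilon(1+\lambda(z))\}.\tag{14}$$
Indeed, if $z\notin\Omega_t$, write $z=x_t+n\nu_t$ with $x_t=\Pi_tz$. The corresponding point $x_{t'}+n\nu_{t'}$ projects to $x_{t'}\in\partial\Omega_{t'}$. Moreover $|x_t-x_{t'}|\le C\theta\epsilon$ and $|\nu_t-\nu_{t'}|\le C\theta$, and both vanish farther than $C\epsilon$ from $\Sigma$. Since projections are 1-Lipschitz, (14) holds for $\Pi$ and hence for $M$. Applying it again at the mirror image gives it for $\mathcal R$.

**Step 2: A third difference.** We work with one replica at temperature $\tau_1$ until Step 6. Choose $u_D\in C_c^\infty(\mathbb R^d)$ with $\partial_\nu u_D=0$ on $\partial D$ and $u_D=s$ on the part of $\partial D$ carrying the ridges. Set $f=-\frac12\Delta u_D-b\cdot\nabla u_D$.

For $t_i=i\theta$, a subscript $i$ refers to $\Omega_{t_i}$. Let $B_i=\mu_i(f)$, and let $v_i$ be the solution of $v_i-Q_iv_i=\epsilon^2(f-B_i)$ from Section C.1. Integrating the equation for $v_j$ against $\mu_i$ gives
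$$\epsilon^2(B_i-B_j)=\int p_i\,(v_j\circ\mathcal R_i-v_j\circ\mathcal R_j).\tag{15}$$

By Lemma C.1(d), $p_i\le C$, so $\mu_i$ gives mass at most $C\epsilon^d$ to every $\epsilon$-ball. Together with Lemma C.1(b) and Gaussian smoothing, this gives, for all $m\ge0$,
$$\epsilon^m|\nabla^mp_i|\le C_me^{-c\lambda^2},\qquad\epsilon^m|\nabla^{m+1}v_i|\le C_m(1+\lambda).\tag{16}$$

Let $\mathcal A_t$ be the form (2) over all of $\partial\Omega_t$. Equivalently, $\mathcal A_t(p,v)=\int p\,(v\circ M-v)$ with the mirror map of $\Omega_t$. By Step 1 and (16), the right side of (15) is $(\mathcal A_{t_i}-\mathcal A_{t_j})(p_i,v_j)+O(e^{-c/\theta^2})$.

Use brackets for divided differences in $t$, and put
$$\dot p=(p_1-p_0)/\theta,\qquad\dot v=(v_3-v_2)/\theta.$$
Divide (15) by $t_i-t_j$, then take divided differences over $i\in\{0,1\}$ and $j\in\{2,3\}$. The product rule gives
$$\begin{aligned}\epsilon^2B[t_0,t_1,t_2,t_3]={}&\mathcal A[t_0,t_1,t_2,t_3](p_0,v_2)+\mathcal A[t_1,t_2,t_3](\dot p,v_2)\\&+\mathcal A[t_0,t_1,t_3](p_0,\dot v)+\mathcal A[t_1,t_3](\dot p,\dot v)+O(\theta^{-3}e^{-c/\theta^2}).\end{aligned}\tag{17}$$

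**Step 3: The bounds (16) also hold for $\dot v$ and $\dot p$.** We have
$$\dot v=Q_2\dot v+F-\mu_2(F),\qquad F=\theta^{-1}(Q_3-Q_2)v_3.\tag{18}$$
By (14), $|F|+\epsilon|\nabla F|\le C\epsilon\Xi$ on $\Omega_2$, and $\epsilon^m|\nabla^mF|\le C_m\epsilon(1+\lambda)$ everywhere. Lemma C.1(a) and (13) show that $\dot v$ is $C$-Lipschitz on $\Omega_2$. Differentiating (18) gives (16) for $\dot v$. We also obtain $\mu_2(F)=O(N\epsilon^3)=o(\epsilon)$.

For $\dot p$, repeat the derivation of (15) with the function $\Gamma_y$ of $\Omega_0$. By Lemma C.1(c), (13) and (14),
$$|\dot p(y)|=\frac1{\theta\epsilon^2}\Big|\int p_1\,(\Gamma_y\circ\mathcal R_1-\Gamma_y\circ\mathcal R_0)\Big|\le\frac C\epsilon\int k(z,y)\Xi(z)\,dz\le C.$$
To obtain derivatives and decay, subtract the two stationarity equations:
$$\dot p(y)=\int\varphi_\epsilon(y-\Phi\mathcal R_0z)\,\dot p(z)\,dz+\int\frac{\varphi_\epsilon(y-\Phi\mathcal R_1z)-\varphi_\epsilon(y-\Phi\mathcal R_0z)}\theta\,p_1(z)\,dz.\tag{19}$$
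The second integral satisfies the first bound in (16). This follows from (14), the decay of $p_1$, and $|\mathcal R_0z-z|\le2\epsilon\lambda(z)$.

For the first integral, consider the image of $|\dot p|\,dz$ under $\mathcal R_0$. The part coming from $\Omega_0$ and the exterior layer of Step 1 has bounded density. The rest has mass $O(\theta^{-1}e^{-c/\theta^2})$ by (16). So this image is supported in $\Omega_0$ and gives mass at most $C\epsilon^d$ to every $\epsilon$-ball. The first integral therefore satisfies the same bound.

**Step 4: Blow-up at a ridge.** Take any sequence $\epsilon\to0$ and points $z_\epsilon\in\Sigma$ converging to $z_*\in\partial D$. Use coordinates $(x,x^\perp,y)$ centered at $z_\epsilon$ and scaled by $\epsilon$, with $x$ along $\partial_s$ and $y$ along the normal of $D$. Leave the values of $p_i$ and $\dot p$ unchanged. Replace each $v\in\{v_i,\dot v\}$ by $(v-v(z_\epsilon))/\epsilon$. By Steps 2 and 3, all these functions converge in $C^\infty_{\rm loc}$ along a subsequence.

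The rescaled parametrizations of $\partial\Omega_t$ are affine in $t$. They converge in $C^\infty_{\rm loc}$ to that of the wall $y=th_*(x)$, where $h_*=\zeta(z_*)h$. In this step, $\mathcal F$, $M_1$, $\chi$ and $\psi$ refer to $h_*$. Let $\pi_D$ be the Gibbs density on $D$ at temperature $\tau_1$, and put $\pi_*=\pi_D(z_*)$.

*The limits of $p_i$ and $v_i$.* Lemma C.1(d) gives $p_i\to\pi_*w$.

The functions $u_i$ of Lemma C.1(b) are uniformly bounded weak solutions of $-\frac12\Delta u-b\cdot\nabla u=f-\pi_if$ with Neumann conditions. On uniformly $C^{1,a}$ domains, such solutions are uniformly bounded in $C^{1,a'}$ up to the boundary, for some $a'>0$ (Lieberman, 1988, Theorem 2). Any limit solves the same problem on $D$, so it equals $u_D$ up to a constant.

By Lemma C.1(b), the rescaled $v_i$ therefore tend to $x$ on $\{y<0\}$. Their limit satisfies $v=\varphi*(v\circ M_0)$, so it equals $x$ everywhere.

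*The limits of $\dot p$ and $\dot v$.* The inverse function theorem in normal coordinates shows that the rescaled quotients $(\mathcal R_{i+1}-\mathcal R_i)/\theta$ converge to $M_1\mathbf 1_{y>0}$ off $\{y=0\}$. The bounds (14) and (16) allow dominated convergence in (18) and (19). So the limits of $\dot v$ and $\dot p/\pi_*$ solve (3). The first is Lipschitz on $\{y\le0\}$ and the second is bounded.

We identify the homogeneous solutions in these classes. A tempered solution of $u=\varphi*u$ has Fourier transform supported at the origin, so it is a polynomial.

- If $v=\varphi*(v\circ M_0)$, apply this fact to the even Lipschitz function $v\circ M_0$. It follows that $v$ is affine in $(x,x^\perp)$.
- If $p$ solves the homogeneous density equation, apply it to $p(\cdot,y)+p(\cdot,-y)$. This function is constant, so $p$ is a multiple of $w$.

Thus, for some constants $c_1,c_2$,
$$\dot p\to\pi_*(\psi+c_1w),\qquad\dot v\to\chi+c_2x,$$
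up to an affine function of $x^\perp$ in the second limit, which $\mathcal F_t$ annihilates.

*The limit of the forms.* The integrand of $\mathcal A_t$ depends on $t$ only within $C\epsilon$ of a ridge. Write that part as an integral over $\Sigma$ of integrals in $(s,n)$. Rescaling $s$, $n$ and $v$ produces a factor $\epsilon^3$.

A divided difference of order $m$ is an average of $\partial_t^m/m!$ over $[0,3\theta]$. By (16) and dominated convergence, its rescaled $(s,n)$-integral tends to $\mathcal F^{(m)}$. So the contribution of $z_\epsilon$ to (17), divided by $\epsilon^3$, tends to
$$\pi_*\Big[\mathcal F^{(3)}(w,x)+\mathcal F^{(2)}(\psi+c_1w,x)+\mathcal F^{(2)}(w,\chi+c_2x)+\mathcal F^{(1)}(\psi+c_1w,\chi+c_2x)\Big].$$
By Lemma 3.3(a), the first term and all terms containing $c_1$ or $c_2$ vanish. What remains is $\pi_*\zeta(z_*)^3V(h)$. This limit does not depend on the subsequence, so the convergence is uniform over $\Sigma$.

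**Step 5: Bias of one replica.** Integrating over $\Sigma$ in (17) gives
$$B_3-3B_2+3B_1-B_0=6\,\epsilon N\theta^3\Big(V(h)\int_{\partial D}\zeta^3\pi_D\,dS+o(1)\Big)\ge c\,\epsilon^{1+2a}.$$
The four bodies differ by sets of volume $O(N\theta\epsilon^2)=O(\epsilon^2)$. Hence the numbers $\pi_i(f)$ differ by $O(\epsilon^2)$. Since $a<1/2$, some $i$ satisfies
$$|B_i-\pi_i(f)|\ge c\,\eta^{1/2+a}.\tag{20}$$

**Step 6: Swaps.** Run both replicas on this body, and regard $v_i$ and $f$ as functions of $x_1$. Stationarity of $\boldsymbol\mu$ under $\mathbf K$ gives
$$2\tau_1\big(\boldsymbol\mu(f)-B_i\big)=\boldsymbol\mu(\mathbf QJv_i)=\boldsymbol\mu(Jv_i)+O(\eta).$$
The function $Jv_i$ is $C$-Lipschitz and has $\boldsymbol\pi$-mean zero, so $|\boldsymbol\mu(Jv_i)|\le C\,\mathrm{Bias}$. Also $|\boldsymbol\mu(f)-\pi_i(f)|\le C\,\mathrm{Bias}$. Therefore
$$|B_i-\pi_i(f)|\le C\big(\mathrm{Bias}(\Omega_{t_i},\eta)+\eta\big).$$
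Combining this with (20) proves the theorem. ∎

### C.3 Proof of Theorem 3.5

For fixed $\eta$, the map $\Omega\mapsto\mathrm{Bias}(\Omega,\eta)$ is continuous on $\mathcal K^\alpha$. Indeed, if the bodies converge, their maps $\mathcal R$ converge locally uniformly. Every weak limit of their invariant laws is then invariant for the limiting kernel, whose invariant law is unique. The Gibbs laws also converge.

Consequently, the sets
$$\mathcal U_n=\big\{\Omega\in\mathcal K^\alpha:\ \mathrm{Bias}(\Omega,\eta)>\eta^{1/2+\alpha+1/n}\text{ for some }\eta<1/(n+r)\big\}$$
are open. Apply Theorem 3.4 with $\alpha<a<\min(1/2,\alpha+1/n)$. It shows that every rounded body is a limit of elements of $\mathcal U_n$, so $\mathcal U_n$ is dense.

By Baire's theorem, $\bigcap_n\mathcal U_n$ is a dense $G_\delta$ set, and its elements satisfy the claim for $\mathrm{Bias}$. The claim for $\mathrm{Err}_T$, and the exactness of the exponent when $\alpha=0$, follow from Theorem 3.2. ∎
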